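# Monitoring a Cubic Grid with a Sensor at Every Site Is Hard if One-Way Functions Exist

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of tracking the belief state of a dynamic Bayesian network on a grid, when every variable has its own sensor with a positive *value of observation*. Only single-site marginals are required, and only on average over sites, times and readings. Assuming that one-way functions exist, we show that this task is intractable in three dimensions. For every $\delta>0$ there is a fixed probabilistic cellular automaton, with a large constant alphabet and erasure sensors of small constant value, on which every polynomial-time monitor has average $L_1$ error at least $2-\delta$. The monitor is given the exact model and the exact initial state, which is drawn by an efficient sampler.

The hardness disappears if a small random fraction of the newest readings arrives one step late. In every fixed dimension, the marginals of that delayed belief can be tracked to any fixed average accuracy in linear time per step. This needs a sufficiently accurate model and a sufficiently long horizon, but neither mixing nor knowledge of the initial state.

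## 1 Introduction

A controller that sees a system only through sensors has to maintain a belief state. If the system is a dynamic Bayesian network (DBN) with $n$ variables, that belief has exponentially many entries, and the practical question is whether its marginals can be kept up to date in reasonable time.

Boyen and Koller (1998) controlled the error of compact approximations by assuming that the dynamics mix quickly. Even-Dar, Kakade and Mansour (2007) proposed to rely on the sensors instead, since a designer can improve sensors but can rarely change the dynamics. They showed that a positive value of observation keeps errors from accumulating. Their treatment of DBNs, however, presupposes an accurate projection onto a compact family. We ask whether informative sensors by themselves make monitoring tractable.

We ask this in a setting that favors the monitor. The variables sit on a grid and interact only with their neighbors. Each has its own sensor, which might for example reveal it with probability $\gamma$ at every step. The readings come from the model itself, and the monitor may be wrong on a small fraction of sites and times.

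There are good reasons to expect an efficient algorithm here. A secret that stays in one place is seen within about $1/\gamma$ steps. It can be hidden by spreading it over many variables, but then few variables are hard to estimate. Moreover, a large block of the grid receives information from outside only in proportion to its surface, while its own readings grow with its volume.

Our main result (Theorem 3.1) is that this expectation fails in three dimensions, provided that one-way functions exist. In our system the exact Bayesian filter knows the content of a certain register at almost every site, and an efficient monitor can almost never guess it.

The proof combines two objects. The first is a local linear code operated exactly at its capacity. Its readings leave almost every site undetermined, yet a vanishing density of additional bits determines almost all of them. The second is a small device that produces such a bit together with a cryptographic commitment to it, and stays secure although all its variables are watched by sensors. The Bayesian filter opens the commitments and decodes the system. An efficient monitor cannot.

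The hardness is necessarily delicate. Theorem 4.2 shows that delaying a small random fraction of the newest readings by one step makes the problem solvable in linear time, for any local dynamics.

**Related Work.** The closest work is that of El Alaoui and Montanari (2021) on static estimation. On grids, and on a wide class of amenable graphs, they show that local algorithms approach the Bayesian marginals for *almost every* amount of erasure side information. They conclude that such graphs have no gap between information and computation. Theorem 3.1 and its static version, Corollary 3.2, exhibit a nearly maximal gap on the cubic grid. There is no contradiction, since our instances have site-dependent parameters and sit at an exceptional noise level. Theorem 4.2 adapts their argument to dynamic systems with inaccurate models.

Rebeschini and van Handel (2015a) give dimension-free guarantees for block filters under weak interactions. They also study filter stability on infinite lattices by entropy arguments (2015b). Golowich, Moitra and Rohatgi (2022) obtain belief contraction and quasipolynomial planning from the value of observation of the entire state, which may be as small as $\gamma^n$ here. The classical hardness results for inference [Cooper, 1990; Dagum & Luby, 1993] concern a chosen query in a worst-case network. We know of no earlier hardness result for the average marginal of a lattice model in which every variable is sensed.

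Several of our tools come from elsewhere. Decoding triggered from a boundary is familiar from spatially coupled codes [Kudekar et al., 2011]. Our code resembles a random tensor network [Hayden et al., 2016], and its duality is that of Forney (2001). We analyze it with the Peierls argument of Ding and Zhuang (2024) for the random field Ising model, with code duality in place of their sign flip. The device applies the private circuits of Ishai, Sahai and Wagner (2003) recursively, following Ananth, Ishai and Sahai (2018), and keeps the recursion geometrically local, as in Gottesman (2000).

**Outline.** Section 2 fixes notation. Section 3 contains the main result: Subsection 3.1 describes the system, Subsection 3.2 states the theorem, and Subsection 3.3 proves it. Section 4 treats late readings, and Section 5 concludes.

## 2 Preliminaries

Let $\Lambda=\{1,\dots,\ell\}^d$ and $n=\ell^d$. Distances between sites are in the maximum norm. The state at time $t$ is $X_t\in\Sigma^\Lambda$, where $|\Sigma|=q$. The *parents* of a site are the sites at distance at most 1 from it. Given $X_{t-1}$, the variables $X_t^v$ are independent, and $X_t^v$ has a law $P_v$ that depends only on the parents of $v$. The DBN is a *probabilistic cellular automaton* if $P_v$ is the same for all $v$, with missing parents read as a fixed symbol.

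At each time $t\ge1$ every site independently emits a reading $Y_t^v\sim O(\cdot\mid X_t^v)$. The sensor has *value of observation* at least $\gamma$ if
$$\|O\mu-O\nu\|_1\ge\gamma\|\mu-\nu\|_1$$
for all distributions $\mu,\nu$ on $\Sigma$. An erasure sensor that shows the whole symbol with probability $\gamma$ has this property.

Let $b_t^v$ be the law of $X_t^v$ given $Y_1,\dots,Y_t$. A *monitor* maps these readings to distributions $\hat b_t^v$. Its error is
$$\mathrm{err}_T=\frac1{nT}\sum_{t=1}^T\sum_{v\in\Lambda}E\|b_t^v-\hat b_t^v\|_1\in[0,2].$$
It is *efficient* if it is a randomized algorithm running in time polynomial in $n$ and $t$.

If one-way functions exist, then so does a pseudorandom generator $\mathsf G:\{0,1\}^k\to\{0,1\}^{3k}$ [Håstad et al., 1999]. The *commitment* of Naor (1991) to a bit $\beta$ is
$$\omega=(\rho,\ \mathsf G(s)\oplus\beta\rho),$$
with $\rho$ and $s$ uniform. It is *binding*: except with probability $2^{-k}$, the string $\omega$ determines $\beta$. It is also *hiding*: no polynomial-time algorithm distinguishes commitments to 0 from commitments to 1 with non-negligible advantage.

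The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 3 Hardness of Monitoring

In this section $d=3$, the integer $m$ is a sufficiently large constant, and $o(1)$ refers to $\ell\to\infty$.

### 3.1 The System

**The code.** A *configuration* $w$ assigns a vector $w_e\in\mathbb F_2^m$ to each nearest-neighbor edge of $\mathbb Z^3$ that has an endpoint in $\Lambda$. The $6\ell^2$ edges leaving $\Lambda$ are *dangling*, and $w$ is *wired* if it vanishes on them. Let $w_v\in\mathbb F_2^{6m}$ list the values on the six edges at $v$. Each site has an independent, uniformly random invertible matrix $G_v$, and its *code bits* are
$$z_v=G_vw_v .$$

Color the sites even and odd, as on a chessboard. The code bits of the even sites are the *input bits*. Every edge has exactly one even endpoint, so a uniform configuration can be generated in two steps. First the even sites draw their input bits uniformly. Then each odd site recovers its edges from its neighbors, draws its dangling edges uniformly, and computes $z_v$.

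**Arrays.** An *array* is a rectangle of cells, evaluated row by row. A cell reads the bits of the three nearest cells in the preceding row (0 where there is no such cell), tosses a fair coin, and outputs a fixed function of these four bits. Its *content* consists of the three inputs, the coin and the output.

Some cells are *marked*. A marked cell has no coin and copies its middle input, and its other inputs are identically 0. Its content is therefore determined by its output. One marked cell is *secret*. The others are *public* and lie in earlier rows than the secret cell.

Proposition 3.5 below supplies a constant $p$ and an array whose secret cell outputs a fair bit $\beta$, and whose public cells output $k$ copies of a commitment to $\beta$. Its sides are at most $k^a$ for some constant $a$. We take $k=\lfloor\ell^{1/(10a)}\rfloor$, so that the sides are at most $D=\ell^{1/10}$.

**Pins.** Draw $M=\lceil\ell^{5/2}\rceil$ *candidates* independently and uniformly among the input bits. A candidate becomes a *pin* if its site is at distance more than $2D$ from all earlier candidates and more than $D$ from the outside of $\Lambda$. Each candidate is rejected with probability
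$$O(MD^3/n+D/\ell)=O(\ell^{-1/5}).\tag{1}$$
For each pin we place a copy of the array in a coordinate plane, with the secret cell at the site of the pin. These copies are disjoint.

**The automaton.** Each site has three registers.

- The *rule register* never changes. It stores the color of the site, the matrix $G_v$, the list of dangling edges, the index of the pin if there is one, and the function of the array cell if there is one. It has a bounded number of possible values.
- The *array register* stores the content of the array cell, computed from the preceding row at the preceding time. Each array therefore starts a new, independent run at every step.
- The *main register* has $6m$ bits. At an even site it is redrawn uniformly at every step and supplies the input bits, except that a pin takes its value from the secret cell instead. At an odd site it stores the vector $z_v$ computed from the input bits of the preceding step.

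The sensor shows each bit of the main register with probability $1/2$, the array register with probability $p$, and the rule register with probability $1/2$. These events are independent, and whatever is not shown is erased.

Finally, we run two independent copies of this system side by side with the colors exchanged, so that every site is odd in one copy. The result is a probabilistic cellular automaton that depends only on $m$, with a sensor of value at least $(p\,2^{-6m-1})^2$. The initial state $x_0$ holds the rules, and zeros elsewhere. It can be sampled in polynomial time, up to a negligible statistical error.

### 3.2 Monitoring the belief state is hard

**Theorem 3.1** *For every $\delta>0$ there are a three-dimensional probabilistic cellular automaton and an erasure sensor with positive value of observation, neither depending on $\ell$, with the following property. If one-way functions exist, then there is a polynomial-time sampler of initial states $x_0$ such that every efficient monitor that is given $x_0$ satisfies*
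$$E_{x_0}[\mathrm{err}_T]\ge2-\delta$$
*for $T=\ell$ and all sufficiently large $\ell$.*

Stacking independent copies gives the same result for every $d\ge3$. The proof also covers static networks.

**Corollary 3.2** *Assume that one-way functions exist, and let $\delta>0$. There is an efficiently samplable family of Bayesian networks on cubic grids, with boundedly many variables of bounded range per site, parents at distance at most 1, and every variable revealed independently with probability bounded below, on which every polynomial-time algorithm has expected average $L_1$ error at least $2-\delta$ in the posterior marginals of the sites, for all large $\ell$.*

The cryptographic assumption is necessary. If there are no one-way functions, then the map from the random coins to $(x_0,t,Y_1,\dots,Y_t)$, with $t$ uniform, admits approximate sampling of a random preimage for infinitely many $\ell$ [Impagliazzo & Luby, 1989]. Averaging such samples gives an accurate monitor for those $\ell$.

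### 3.3 The Analysis

We state three propositions, deduce the theorem from them, and then prove them. Let $w$ be a uniform configuration. Let $U$ be an independent set of code bits that contains each one independently with probability $1/2$. Probabilities include the choice of the matrices and the pins, which are known to the observer.

**Proposition 3.3** *(Without the pins) For every site $v$, any guess of $z_v$ made from the bits in $U$ is correct with probability at most $e^{-cm}+2/\sqrt m$.*

**Proposition 3.4** *(With the pins) For a uniformly random odd site $v$, the bits in $U$ and the values of the pins determine $z_v$ with probability at least $1-6e^{-cm}-o(1)$.*

We say that a cell *leaks* when its content is shown.

**Proposition 3.5** *(Sealing) There is a constant $p>0$, a power of $1/2$, with the following property. Given a randomized circuit of size $\mathrm{poly}(k)$ that samples a string $\omega$ and a bit $\beta$, one can build in time $\mathrm{poly}(k)$ an array whose public cells output $\omega$ and whose secret cell outputs $\beta$.*

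*Let each cell leak independently with probability $p$. There are two efficiently testable events, failure and exposure, which depend only on the set of leaked cells and satisfy*
$$\Pr(\text{failure})\le\mathrm{poly}(k)\,2^{-k},\qquad\Pr(\text{exposure})\le\tfrac12 .$$
*For every leaked set outside failure, the law of the leaked contents given $(\omega,\beta)$ can be sampled efficiently. The sampler uses $\omega$, and it uses $\beta$ only in case of exposure.*

**Proof of Theorem 3.1:** Fix one of the two copies and a time $t$ with $D<t<T$. *Round $t$* consists of the array runs whose secret cells are evaluated at time $t$, the even main registers at time $t$, the odd main registers at time $t+1$, and the readings of all of these. The round generates a uniform configuration. Given $x_0$, everything else is independent of the round and can be sampled efficiently.

Choose $t$ and an odd site $v$ uniformly. Let $b(z_v)$ and $\hat b(z_v)$ be the probabilities that $b^v_{t+1}$ and $\hat b^v_{t+1}$ assign to the true value of the main register. Then
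$$\|b_{t+1}^v-\hat b_{t+1}^v\|_1\ge2\big(b(z_v)-\hat b(z_v)\big).\tag{2}$$

*The Bayesian filter.* Each bit of each commitment appears in $k$ public cells before time $t$. Except with probability $M(6k(1-p)^k+2^{-k})=o(1)$, all the commitments are seen and they determine all the pins. By Proposition 3.4, some function of the readings equals $z_v$ with probability at least $1-\epsilon$, where $\epsilon=6e^{-cm}+o(1)$. Hence
$$E\,b(z_v)=E\sum_zb(z)^2\ge\Big(E\max_zb(z)\Big)^2\ge1-2\epsilon.\tag{3}$$

*An efficient monitor.* Sampling from its output gives a guess that is correct with probability $E\,\hat b(z_v)$. We modify the round twice.

First, we generate the leaked contents of each array run with the sampler of Proposition 3.5. This changes the success probability by at most $M\,\mathrm{poly}(k)2^{-k}=o(1)$.

Second, for every pin that is not exposed, we give that sampler a commitment to 0 in place of a commitment to the pin. The whole experiment, including the test of the guess, takes time $\mathrm{poly}(k)$. So by the hiding property, applied to one pin at a time, the success probability changes by $o(1)$.

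The view of the monitor now depends on $w$ only through a random set of code bits. This set contains each ordinary bit with probability $1/2$ and each pin with probability at most $1/2$, independently. We can enlarge it to a set distributed as $U$. Proposition 3.3 then gives
$$E\,\hat b(z_v)\le e^{-cm}+2/\sqrt m+o(1).\tag{4}$$

Every site is odd in one copy, and only an $o(1)$ fraction of the times was excluded. By (2), (3) and (4), the expected error is at least $2-26e^{-cm}-4/\sqrt m-o(1)$. We choose $m$ large enough. □

**Proof of Corollary 3.2:** Take one round of each copy. The proof of (4) applies when the algorithm sees all readings of the round. □

#### The Code Propositions - The Analysis

Let $K_v$ be the subspace of vectors $y\in\mathbb F_2^{6m}$ such that $G_vy$ vanishes on the bits of $U$ at $v$. A *solution* is a configuration with $w_v\in K_v$ for all $v$. Given the bits in $U$, the true configuration is uniform on a coset of the space of solutions.

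The subspaces $K_v$ are independent. The dimension of $K_v$ is binomial with parameters $6m$ and $1/2$, and given its dimension $K_v$ is uniform. Therefore
$$K_v^\perp\text{ has the same law as }K_v.\tag{5}$$

Put $h_u=\dim K_u-3m$. For $A\subseteq\Lambda$, let $h(A)=\sum_{u\in A}h_u$, and let $\partial A$ be the set of edges of $\mathbb Z^3$ with exactly one endpoint in $A$. An edge is *inside* $A$ if both its endpoints are in $A$. We use three counts.

- $Z(A)$ is the number of configurations supported inside $A$ with $w_u\in K_u$ for all $u\in A$. In particular, $Z(\Lambda)$ counts the wired solutions.
- $Z^*(A)$ is the same count with $K_u^\perp$ in place of $K_u$.
- $Z^{\rm free}(A)$ is the number of assignments to all edges touching $A$ with $w_u\in K_u$ for all $u\in A$.

**Lemma 3.6** *Given vectors $y_u\in\mathbb F_2^{6m}$ for $u\in A$, the functional $w\mapsto\sum_{u\in A}\langle y_u,w_u\rangle$ is zero if and only if the $y_u$ form a configuration supported inside $A$. Moreover,*
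$$Z^{\rm free}(A)=Z^*(A)\,2^{\,h(A)+m|\partial A|/2}.$$

**Proof:** For an edge $e$ inside $A$, the coefficient of $w_e$ vanishes exactly when its two endpoints assign it the same value. For $e\in\partial A$, it vanishes exactly when the endpoint in $A$ assigns it zero. This proves the first claim.

The system defining $Z^{\rm free}(A)$ has $m(3|A|+|\partial A|/2)$ unknowns. It has $3m|A|-h(A)$ equations, given by bases of the spaces $K_u^\perp$. By the first claim, exactly $Z^*(A)$ linear combinations of these equations vanish. The formula follows from rank and nullity. □

For a finite set $A\subset\mathbb Z^3$, let $A^\circ$ be the set of sites of $A$ whose six neighbors all lie in $A$. Let $Z_A$ be the number of wired solutions after $K_u$ is replaced by $K_u^\perp$ for all $u\in A^\circ\cap\Lambda$. Define
$$\Gamma_A=h(A\cap\Lambda)+\log_2Z_A-\log_2Z(\Lambda).$$

**Lemma 3.7** *For all finite $A\ne A'$ and all $\lambda>0$,*
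$$\Pr\big(|\Gamma_A-\Gamma_{A'}|\ge\lambda\big)\le2\exp\Big(-\frac{c\lambda^2}{m|A\triangle A'|}\Big).$$

**Proof:** Call $\xi$ *$\tau$-subgaussian* if $Ee^{\theta(\xi-E\xi)}\le e^{\tau\theta^2/2}$ for all real $\theta$. A sum of boundedly many such variables is $O(\tau)$-subgaussian, whatever their dependence.

Fix all subspaces except the one at $u$. Then $\log_2Z_A$ equals a constant plus $\dim(R\cap K)$. Here $R$ is the space of values of $w_u$ that the other constraints allow, and by (5) $K$ has the law of $K_u$. Write
$$\dim(R\cap K)=(\dim R+\dim K-6m)_++\zeta,\qquad0\le\zeta\le6m .$$
The first term is a 1-Lipschitz function of $6m$ fair coins, so it is $O(m)$-subgaussian. Given $\dim K$, a fixed nonzero vector lies in $K$ with probability at most $2^{\dim K-6m}$. Counting the vectors of $R\cap K$ therefore gives $E2^\zeta\le2$. For $0\le j\le6m$ it follows that
$$\Pr(\zeta\ge j)\le2\cdot2^{-j}\le2\cdot2^{-j^2/(6m)}.$$
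Hence $\dim(R\cap K)$ is $O(m)$-subgaussian, uniformly in $R$.

Now condition on the subspaces outside $A^\circ\triangle A'^\circ$, and reveal the remaining ones one at a time. There are at most $7|A\triangle A'|$ of them. Each martingale increment of $\log_2Z_A$ is an average of centered variables of the kind just considered, so it is $O(m)$-subgaussian by Jensen's inequality. Thus $\log_2Z_A$ is conditionally $O(m|A\triangle A'|)$-subgaussian, and so is $\log_2Z_{A'}$. By (5), the two have the same conditional mean.

Finally, $h(A\cap\Lambda)-h(A'\cap\Lambda)$ is centered and $O(m|A\triangle A'|)$-subgaussian. Adding the three terms proves the lemma. □

The next fact is where three dimensions are needed. It goes back to Chalker (1983) and Fisher, Fröhlich and Spencer (1984). For this form, see Ding and Zhuang (2024), equations (15) and (17) of the arXiv version and the discussion that follows them.

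**Fact 3.8** *Let $\mathfrak A_v$ be the family of finite sets $A\subset\mathbb Z^3$ that contain $v$, are connected, and have connected complement. At most $C^j$ of them have $|\partial A|=j$. Suppose that random variables $F_A$, indexed by the finite subsets of $\mathbb Z^3$, satisfy $F_\emptyset=0$ and*
$$\Pr(|F_A-F_{A'}|\ge\lambda)\le2\exp\Big(-\frac{\lambda^2}{\sigma^2|A\triangle A'|}\Big)$$
*for all $A\ne A'$ and $\lambda>0$. If $\sigma\le c$, then with probability at least $1-e^{-c/\sigma^2}$ we have $|F_A|\le|\partial A|$ for all $A\in\mathfrak A_v$.*

**Lemma 3.9** *For every $\ell$ and $v$, the probability that some wired solution has $w_v\ne0$ is at most $e^{-cm}$.*

**Proof:** For $S\in\mathfrak A_v$ with $S\subseteq\Lambda$, put $L=S\setminus S^\circ$. Let $N_S$ count the wired solutions that vanish on $\partial S$ and have $w_u\ne0$ for every $u\in L$. Every wired solution with $w_v\ne0$ is counted by some $N_S$: take the connected component of $v$ in $\{u:w_u\ne0\}$ and fill its holes.

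Condition on $K_u$ for $u\notin L$, and on $h_u$ for $u\in L$. Let $e(L)$ be the number of edges inside $L$. The number of wired configurations that vanish on $\partial S$ and satisfy the constraints outside $L$ is
$$Z(\Lambda\setminus S)\,Z^{\rm free}(S^\circ)\,2^{m\,e(L)} .$$
If such a configuration is nonzero at every site of $L$, it satisfies the constraints on $L$ with probability at most $2^{h(L)-3m|L|}$. Counting the edges at $L$ gives
$$6|L|=2e(L)+|\partial S|+|\partial S^\circ|.$$
By Lemma 3.6, the conditional expectation of $N_S$ is therefore at most
$$Q_S=Z(\Lambda\setminus S)\,Z^*(S^\circ)\,2^{\,h(S)-m|\partial S|/2}.$$
The conditioning determines $Q_S$, so $E[N_S/Q_S]\le1$.

Adding a configuration counted by $Z(\Lambda\setminus S)$ to one counted by $Z^*(S^\circ)$ gives one counted by $Z_S$, and this map is injective. Hence
$$\frac{N_S}{Z(\Lambda)}\le\frac{N_S}{Q_S}\,2^{\,\Gamma_S-m|\partial S|/2}.$$

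By Lemma 3.7, Fact 3.8 applies to $F_A=4\Gamma_A/m$ with $\sigma^2=O(1/m)$. So, except with probability $e^{-cm}$, we have $\Gamma_S\le m|\partial S|/4$ for all these $S$. The expected fraction of wired solutions with $w_v\ne0$ is thus at most
$$e^{-cm}+\sum_{j\ge1}C^j2^{-mj/4}.$$
By linearity, this fraction is at least $1/2$ whenever it is nonzero. The lemma follows for large $m$. □

**Proof of Proposition 3.3:** Let $R$ be the space of values $w_v$ taken by configurations that satisfy the constraints at all sites other than $v$. The values of solutions at $v$ form the space $R\cap K_v$. Any guess is therefore correct with probability at most $E\,2^{-\dim(R\cap K_v)}$.

Suppose that $0\ne y_v\in R^\perp\cap K_v^\perp$. The functional $\langle y_v,w_v\rangle$ vanishes whenever the other constraints hold, so it equals $\sum_{u\ne v}\langle y_u,w_u\rangle$ for some $y_u\in K_u^\perp$. By Lemma 3.6, $y$ is a wired solution for the subspaces $K_u^\perp$, and it is nonzero at $v$. By (5) and Lemma 3.9, this happens with probability at most $e^{-cm}$.

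Otherwise $R+K_v=\mathbb F_2^{6m}$, and
$$\dim(R\cap K_v)=\dim R+\dim K_v-6m.$$
The binomial variable $\dim K_v$ is independent of $R$ and takes each value with probability at most $1/\sqrt m$. This case therefore contributes at most $\sum_{j\ge0}2^{-j}/\sqrt m=2/\sqrt m$. □

**Proof of Proposition 3.4:** Regard each input bit as a linear functional of $w$. Let $\mathcal C_j$ be the space of solutions that vanish on the pins among the first $j$ candidates. Call an input bit *open at stage $j$* if it vanishes on all wired solutions but not on all of $\mathcal C_j$. Let $\alpha_j$ be the expected fraction of input bits that are open at stage $j$. This sequence is non-increasing.

Project $\mathcal C_{j-1}$ onto the dangling edges. The kernel consists of wired solutions, so an open bit induces a nonzero functional on the image. Pinning it lowers the dimension of the image by one. That dimension starts at no more than $6m\ell^2$ and never increases.

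By (1), candidate $j$ is both open and accepted with probability at least $\alpha_{j-1}-O(\ell^{-1/5})$. Summing over $j$ gives
$$\alpha_M\le6m\ell^2/M+O(\ell^{-1/5})=o(1).$$

All but an $o(1)$ fraction of the odd sites have no dangling edge. At such a site, $z_v$ is a function of the $36m$ input bits of its six neighbors. If one of these bits is undetermined, then either it is open at stage $M$, or some wired solution is nonzero at that neighbor. Averaged over $v$, the first event has probability $O(m\alpha_M)=o(1)$. By Lemma 3.9, the second has probability at most $6e^{-cm}$. □

#### The Sealing Proposition - The Analysis

Adjacent cells of an array can exchange their bits. So every randomized circuit can be laid out in an array of polynomial size, in which each cell outputs either 0 or a wire of the circuit.

Set $\kappa=500$. A *sharing* of a bit is a list of $2\kappa+1$ bits whose sum modulo 2 is that bit. We use the following result, from Theorem 1 of Ishai, Sahai and Wagner (2003) and its construction.

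**Fact 3.10** *There are randomized gadgets that compute AND and NOT on sharings, with two properties. First, if the gates of any circuit are replaced by these gadgets and its inputs by independent uniform sharings, then the joint law of any $\kappa$ wires does not depend on the input bits. Second, whatever its input shares, the AND gadget outputs a uniform sharing of its result.*

A *refresh* is the gadget for $x\wedge x$. A random set of cells is *$p$-sparse* if it contains any $j$ given unmarked cells with probability at most $p^j$.

**Lemma 3.11** *There are constants $W,H$ and an efficient transformation that replaces each cell of an array $\mathcal A$ by a $W\times H$ block, giving an array $\mathcal A'$. A run of $\mathcal A'$ encodes a run of $\mathcal A$ with the same marked outputs. Every set of leaked cells of $\mathcal A'$ efficiently determines a set of bad cells of $\mathcal A$, such that:*

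*(a) Given the run of $\mathcal A$, the law of the leaked contents can be sampled efficiently from the contents of the bad cells.*

*(b) If the leaked set is $p$-sparse, then the bad set is $Bp^2$-sparse, where $B=(67WH)^2$. The probability that the secret cell of $\mathcal A$ is bad exceeds the probability that the secret cell of $\mathcal A'$ leaks by at most $49WHp$.*

**Proof:** *The construction.* We associate a circuit with each cell $g$. Each of its three input sharings passes through a *chain* of $\kappa$ refreshes and then enters a *core*. If $g$ is unmarked, the core computes the function of $g$ with the gadgets of Fact 3.10, using $2\kappa+1$ fresh coins as a sharing of the coin of $g$. If $g$ is marked, the core adds up the shares of its middle input, feeds the sum to a marked cell of the same kind, and outputs a copy of that sharing.

There are finitely many such circuits, so they all fit in blocks of a common size. In its last row, each block leaves three copies of its output sharing: at the left end, in the middle and at the right end. The first few rows of the next row of blocks exchange the two sharings that meet at each block boundary, and supply zeros at the sides of the array. Each block then holds its three inputs.

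Apart from constants and unused coins, the content of a cell of $\mathcal A'$ consists of at most five wires. We say that a leak *probes* these wires. They belong to the circuits of blocks at distance at most 2 from the block of the cell.

Call a cell of $\mathcal A'$ *near* $g$ if its block is at distance at most 3 from the block of $g$. An unmarked cell $g$ is bad if at least 98 unmarked cells near it leak. Public cells are always bad. The secret cell is bad if the secret cell of $\mathcal A'$ leaks, or if any unmarked cell near it leaks. All other cells are *good*.

*Proof of (a).* In every chain that contains a refresh with no probed wire, cut the chain at one such refresh. By Fact 3.10, we may replace this refresh by a device that outputs a fresh uniform sharing of the same bit. The circuit falls into pieces. Given the run of $\mathcal A$, the pieces are independent. Each one runs on independent uniform sharings of its input bits and coins, and on constant zeros at the border.

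Let $g$ be a good unmarked cell. Marked cells of $\mathcal A'$ probe only the cores of marked cells. So at most $5\cdot97<\kappa$ wires are probed in the core of $g$ and in the chains that enter or leave it. All these chains are therefore cut, and the piece of $g$ contains no other core. This piece is a circuit of gadgets with fewer than $\kappa$ probes. By Fact 3.10, we can sample the probed wires by running it on sharings of zero.

If the secret cell is good, its chains are also cut, and its piece has no probes. Every remaining piece contains only cores of bad cells. Their contents supply its input bits and coins, so we can run it faithfully.

*Proof of (b).* Each cell of $\mathcal A'$ is near at most 49 cells of $\mathcal A$. So if $j$ given unmarked cells are all bad, at least $2j$ unmarked cells leak among the at most $49WHj$ cells near them. This has probability at most
$$\binom{49WHj}{2j}p^{2j}\le(Bp^2)^j.$$
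The claim about the secret cell is a union bound. □

**Proof of Proposition 3.5:** Lay out the circuit as an array $\mathcal A$, and apply Lemma 3.11 successively $\lceil\log_2k\rceil$ times. The result has size $\mathrm{poly}(k)$. Let $p$ be a power of $1/2$ with $p\le1/(2B)$.

Start from the leaked cells of the largest array, and treat the bad cells of each level as the leaked cells of the next. By part (b), after $j$ steps the set is $p_j$-sparse, where $p_j=2^{-2^j}/B$.

*Failure* is the event that some unmarked cell of $\mathcal A$ is bad. Its probability is at most $\mathrm{poly}(k)2^{-k}$. *Exposure* is the event that the secret cell of $\mathcal A$ is bad. Its probability is at most
$$p+49WH\sum_{j\ge0}p_j\le50WH/B\le\tfrac12.$$

Outside failure, the contents of the bad cells of $\mathcal A$ are determined by $\omega$ and, in case of exposure, by $\beta$. Composing the samplers of part (a) gives the required sampler. □

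## 4 Extension to Late Readings

We now consider an arbitrary DBN on a grid of any dimension. The monitor does not know the initial state. It has only an approximate model, which satisfies the accuracy assumption of Even-Dar et al. (2007) site by site.

**Assumption 4.1** *(Accuracy) For every site and all values of its parents, $KL(P_v\|\widehat P_v)\le\epsilon_T$. For every symbol $x$, $KL(O(\cdot|x)\|\widehat O(\cdot|x))\le\epsilon_O$.*

Fix $\eta\in(0,1]$. At each step, draw $\theta$ uniformly from $[0,\eta]$, and draw an independent uniform label $u_v\in[0,1]$ for each site. The reading of $v$ is *late* if $u_v\le\theta$. The *delayed belief* at time $t$ conditions on all earlier readings and on the readings of time $t$ that are not late.

The *block monitor* cuts the grid at the multiples of $r$ in each coordinate. For each block $A$ it keeps a distribution $\hat\mu$ on $\Sigma^A$, initially uniform. In the transition update, sites with a parent outside $A$ are redrawn uniformly, and the other sites use $\widehat P_v$. The monitor then applies Bayes' rule with $\widehat O$ to the readings in $A$ that are on time, reports its marginals, and applies the late readings afterwards. A step costs $n\,q^{O(r^d)}$ arithmetic operations.

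**Theorem 4.2** *Suppose that Assumption 4.1 holds and that $O$ has value of observation at least $\gamma>0$. There is a constant $C_d$, depending only on $d$, such that for every initial distribution the error of the block monitor with respect to the delayed belief is at most*
$$\frac9\gamma\sqrt{\frac\Delta\eta},\qquad\text{where }\ \Delta=\epsilon_T+\epsilon_O+\Big(\frac{C_d}r+\frac1T\Big)\ln q .$$

**Proof:** Fix a block $A$. Let $A^-$ be the set of its sites that have a parent outside $A$, and let $A^+$ be the set of outside sites that have a parent in $A$. Consider an observer who sees the readings and also all states outside $A$. Let $\mu$ be this observer's belief about the current state of $A$. We follow the potential $\Phi=E\,KL(\mu\|\hat\mu)$, which is initially at most $|A|\ln q$.

The observer knows the outside parents. So, by the chain rule for relative entropy (Lemma 3.6 of Even-Dar et al.), the transition update raises $\Phi$ by at most $|A|\epsilon_T+|A^-|\ln q$.

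Next the observer sees the new states and readings outside $A$. This raises $\Phi$ by their conditional mutual information with the state of $A$. Given what the observer already knows, they depend on that state only through the new states in $A^+$. The increase is therefore at most $|A^+|\ln q$.

Finally, process the readings of $A$ in decreasing order of their labels. By the chain rule again (their Lemma 3.9), the reading at $v$ changes $\Phi$ by at most
$$\epsilon_O-E\,KL(O\mu^v\|\widehat O\hat\mu^v).$$
Let $f_{t,v}(\theta)$ be this expected divergence when the readings of time $t$ already processed in $A$ are those of the sites $v'\ne v$ with $u_{v'}>\theta$. Since $u_v$ is uniform, the subtracted term equals $\int_0^1f_{t,v}(\theta)\,d\theta$.

Over all blocks, the sets $A^\pm$ have total size at most $C_dn/r$. As $\Phi\ge0$, summing over times and blocks gives
$$\frac1{nT}\sum_{t,v}\frac1\eta\int_0^\eta f_{t,v}(\theta)\,d\theta\le\frac\Delta\eta.\tag{6}$$

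Consider $\mu^v$ and $\hat\mu^v$ after all readings that are on time, except that of $v$. Pinsker's inequality and the value of observation give
$$\gamma\|\mu^v-\hat\mu^v\|_1\le\sqrt{2KL(O\mu^v\|\widehat O\hat\mu^v)}+\sqrt{2\epsilon_O}.$$
The expected $L_1$ distance between two conditional laws is at most twice the distance between the joint laws. So if the reading of $v$ is on time and is also applied, the expected distance is at most $2\|\mu^v-\hat\mu^v\|_1+2\sqrt{2\epsilon_O}$. By (6) and concavity, the average distance between the reports and the observer's marginals is at most
$$\frac2\gamma\sqrt{\frac{2\Delta}\eta}+\frac4\gamma\sqrt{2\epsilon_O}\le\frac9\gamma\sqrt{\frac\Delta\eta}.$$

The marginal of the delayed belief is the conditional expectation of the observer's marginal given the available readings, and the report is a function of those readings. Jensen's inequality completes the proof. □

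## 5 Conclusions and Open Problems

If one-way functions exist, a positive value of observation at every site does not make monitoring tractable. This holds on a cubic grid, with an exact model, and with the error measured on average. Yet the same sensors allow linear-time tracking of a belief that lacks only a small random fraction of the newest readings. In our system those few readings decide whether the state is determined, and no efficient monitor can exploit them.

Our construction uses a large alphabet, erasure sensors and some deterministic transitions. We do not know whether the hardness persists for one binary variable per site, or when all transition and observation probabilities are positive. The second case would need a substitute for the symmetry (5), which locates the critical point exactly. It also remains to determine which graphs besides grids support such a construction, and how far the running time in Theorem 4.2 can be reduced as a function of $\eta$.
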